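# Skew-Boost: State-Covering Reinforcement Learning from Weak Density Models

Claude

*Autonomous unpublished manuscript*

## Abstract

An agent that chooses its own goals has to judge which states are rare, and in high dimensions its judgment is poor. The analysis of Skew-Fit suggested that poor judgment might be enough: with infinite data, one reweighting step raises entropy whenever the model's log-likelihood is positively correlated with the true log-density. We prove that correlation suffices for the whole problem, at polynomial cost. Suppose that a learner returns scores that have correlation $\gamma$ with the log-density of its training distribution, and that the outcomes of the goal-reaching policy have expansion $\Phi$. Our algorithm, Skew-Boost, learns a goal distribution within $\varepsilon$ nats of uniform on the unknown state set $\mathcal S$, with overhead polynomial in $\log|\mathcal S|$, $1/\gamma$, $1/\Phi$ and $1/\varepsilon$. It starts from one state, allows irreversible dynamics and changing policies, and never samples from a generative model. The main step is a boosting theorem that uses no labels: weakly correlated scores can be combined into arbitrarily accurate comparisons of probabilities, although no score can be validated. We also show that direct reweighting by weak scores fails, and that exploration without a density model can need exponentially many episodes.

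## 1 Introduction

An agent with no reward can prepare for later tasks by practicing how to reach every state of its environment. To do so, it must steer its practice toward states that it rarely visits. When states are images, almost none is seen twice, so rarity must be predicted by a model. Such predictions are unreliable (Nalisnick et al., 2019). How good do they have to be?

Pong et al. (2020) formulate the agent's objective as the mutual information between a commanded goal $\mathbf G$ and the resulting state $\mathbf S$:
$$I(\mathbf S;\mathbf G)=\mathcal H(\mathbf G)-\mathcal H(\mathbf G\mid \mathbf S). \tag{1}$$
Their algorithm, Skew-Fit, increases $\mathcal H(\mathbf G)$ by resampling visited states with weights $q(s)^\alpha$, where $q$ is a learned density and $\alpha<0$. Their Lemma 3.2 shows that a sufficiently small step increases the entropy of the state distribution $p$ whenever
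$$\operatorname{Cov}_p(\log p,\log q)>0. \tag{2}$$
Their convergence argument, however, gives no rate. It assumes infinitely many samples, a state distribution that already has full support, a continuous update, and a policy that never loses entropy.

Condition (2) resembles a weak learning assumption (Schapire, 1990), so one might try to boost it. The obstacle is that the target $\log p$ is never observed. The agent cannot compute a residual, locate a model's mistakes, or test whether (2) holds. Nor can it create labels by contrasting its data with uniformly random valid states, since producing those states is the problem to be solved.

We make three contributions. First, we show that a correlated density learner can be boosted without labels into an accurate judge of which of two states is more probable (Theorem 3.2). Second, we use this judge to learn a nearly uniform goal distribution at a cost polynomial in $\log|\mathcal S|$, with none of the four assumptions above (Theorem 3.4). Adding a weak policy learner optimizes all of (1) (Corollary 4.1). Third, we show that neither the density learner nor the expansion assumption can simply be dropped (Section 6). To our knowledge, this is the first polynomial guarantee for exploration driven by a novelty score that is only correlated with the truth.

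## 2 Problem Formulation

Observations lie in a finite, totally ordered set $\mathcal X$, such as pixel arrays in lexicographic order. The valid states form an unknown subset $\mathcal S$. The agent knows one state $s_0\in\mathcal S$ and a bound $L\ge 2+\log|\mathcal S|$. Logarithms are natural, $U$ is the uniform distribution on $\mathcal S$, and $a_+=\max(a,0)$. The parameters $\gamma,\Phi,\varepsilon,\zeta,\delta$ lie in $(0,1]$.

### 2.1 Reaching Goals: Policies as Kernels

Following Pong et al., we describe a goal-conditioned policy by a Markov kernel $K$ on $\mathcal S$. An episode with goal $x$ ends in state $y$ with probability $K(x,y)$. The kernel is unknown, and our algorithm only commands states that it has already observed. Write $K(A,B)=\sum_{x\in A,\,y\in B}K(x,y)$.

**Definition 2.1.** For an integer $1\le V\le|\mathcal S|$, the kernel $K$ is *$(\Phi,V)$-expanding* if
$$K(A,\mathcal S\setminus A)\ge\Phi\,|A|\,(1-|A|/V)\qquad\text{for all }A\subseteq\mathcal S\text{ with }|A|\le V.$$
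We say *$\Phi$-expanding* when $V=|\mathcal S|$.

This is a quantitative form of the requirement that states communicate, and it only asks for lower bounds on transition probabilities. For example, suppose that states are unknown, distinct renderings of the settings of $d$ binary switches. If each setting that differs from the goal in one switch occurs with probability at least $\beta$, then $K$ is $\beta$-expanding, by the Poincaré inequality on the cube. The remaining probability can go anywhere, for instance back to $s_0$. The policy may therefore lose entropy, and its stationary distribution may be very far from $U$.

### 2.2 Setting Goals: Weak Density Models

For a distribution $\mu$, let $\sigma(\mu)$ be the standard deviation of $\log\mu(x)$ under $x\sim\mu$.

**Definition 2.2.** A learner is *$\gamma$-correlated on $\mu$* if, for all $\tau,\delta>0$, given $n(\tau,\delta)\ge1$ independent samples from $\mu$, it returns with probability at least $1-\delta$ a score $f:\mathcal X\to\mathbb R$ such that
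$$\operatorname{Var}_\mu f\le1,\qquad \operatorname{Cov}_\mu(f,\log\mu)\ge\gamma\,\sigma(\mu)-\tau. \tag{3}$$

Any standardized score whose Pearson correlation with $\log\mu$ is at least $\gamma$ satisfies (3). It need only explain a fraction $\gamma^2$ of the variance, and its errors may be adversarial. It need not come from a normalized model.

As usual in boosting, we assume that the learner is $\gamma$-correlated on the distributions submitted to it. These are mixtures of the agent's goal and outcome distributions, conditioned on explicitly described events of inverse-polynomial probability. The learner may be told how they were formed. This assumption strengthens (2) in two ways: it is quantitative, and it applies after conditioning and retraining.

## 3 Skew-Boost: Learning a Uniform Goal Distribution from Weak Scores

We first turn weak scores into accurate comparisons. We then use the comparisons to replace goals by rarer outcomes.

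### 3.1 Skew-Boost Algorithm

A *comparator* is a function $h:\mathcal X^2\to[0,1]$. We read $h(x,y)$ as the probability of declaring $y$ rarer than $x$.

**Definition 3.1.** Let $D(x,y)=\log\nu(x)-\log\nu(y)$. A comparator is *$\zeta$-accurate for $\nu$* if there is a function $e\ge0$ with $\mathbb E_\nu e\le\zeta$ such that
$$D(x,y)_+-h(x,y)D(x,y)\le e(x)+e(y)\qquad\text{for all }x,y\in\operatorname{supp}\nu. \tag{4}$$

The left side is $|D|$ times the probability of a wrong answer. We need a bound for every pair because a goal and its outcome are dependent.

**Flattening.** Conditioning on a set changes a log-density only by a constant. Scores trained on different subsets are therefore all correlated with the same hidden function $\log\nu$. We keep a running sum $Z$ of scores, retrain on each level set of $Z$, center the new scores, and add them to $Z$. Centering makes the increment orthogonal to $Z$, so after $j$ steps $Z$ has norm about $\sqrt j$ at most. Its covariance with $\log\nu$ grows linearly as long as $\log\nu$ varies within the level sets. Hence $\nu$ must be nearly flat on most level sets at most steps.

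**Ordering.** The sum $Z$ may put its level sets in the wrong order. But on a union of two flat sets, $\log\nu$ takes only two values, so any positively correlated score reveals which is larger. We cut the level sets into bins of comparable mass, so that this test tolerates imperfect flatness, and train one score for each pair of bins.

> **Algorithm 1: Boosting a comparator for $\nu$ to accuracy $\zeta$**
>
> Let $k$ be the least positive integer with $34(L+\log k)\le\gamma^2\zeta k$. Set $\tau=k^{-4}$, $v=k^{-5}$ and $Z_0=0$. Every step uses fresh samples. For $j=0,\dots,k^2-1$:
>
> 1. Order $\mathcal X$ by $Z_j$, breaking ties by the fixed order. Draw a sample whose empirical distribution $\hat\nu$ is within $v^2/8$ of $\nu$ on every initial segment. Call a level set $C$ of $Z_j$ *large* if $\hat\nu(C)\ge k^{-4}$.
> 2. For each large $C$, train a score $f_C$ on $\nu(\cdot\mid C)$ and estimate its mean to within $1/(2k)$. Subtract the estimate and round to the nearest multiple of $1/k$. Add the result to $Z_j$ to define $Z_{j+1}$ on $C$. Elsewhere set $Z_{j+1}=Z_j$.
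> 3. In each large $C$, make every point with $\hat\nu(x)\ge v$ a singleton bin. Scan the other points of $C$ in order, closing a bin whenever its empirical mass reaches $v$. Discard the unfinished remainder.
> 4. For each pair of distinct bins $B,B'$, train a score on $\nu(\cdot\mid B\cup B')$. Estimate its mean on each bin to within $\tau/2$. The bin with the larger estimate *wins*, with ties broken arbitrarily.
> 5. Set $h_j(x,y)=1$ if $x,y$ lie in distinct bins and the bin of $x$ wins. Otherwise set $h_j(x,y)=0$.
>
> Return $h=k^{-2}\sum_j h_j$.

Averaging over $j$ removes the need to know at which steps the level sets were flat.

**Updating goals.** Skew-Fit resamples from the whole population of visited states. We instead let each goal compete only with its own outcome. Goals then evolve independently, so the current goal distribution can be sampled exactly without fitting a generative model.

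> **Algorithm 2: Skew-Boost**
>
> Set $\eta=\Phi\varepsilon/(14L)$ and $T=\lceil (L/(\eta\Phi))\log(2L/\varepsilon)\rceil$. Let $q_0$ be the point mass at $s_0$. For $t=0,\dots,T-1$:
>
> 1. Choose a policy by any method, using any past data, and store it. Let $K_t$ be its kernel.
> 2. Run Algorithm 1 on $\nu_t=(1-\eta)q_t+\eta\,q_tK_t$ with $\zeta=\eta^2$. Store the comparator $h^{(t)}$.
> 3. Define $q_{t+1}$ by the following sampler. Draw $x\sim q_t$. With probability $1-\eta$, return $x$. Otherwise command $x$ and observe $y\sim K_t(x,\cdot)$. Return $y$ with probability $h^{(t)}(x,y)$, and $x$ otherwise.

A fresh sample from $q_t$ costs at most $t$ episodes, and $\eta t$ episodes in expectation.

### 3.2 Skew-Boost Analysis

Our first result concerns unsupervised learning alone.

**Theorem 3.2 (Boosting without labels).** *Let $\nu$ be any distribution on $\mathcal S$. Given a $\gamma$-correlated learner, Algorithm 1 returns a $\zeta$-accurate comparator for $\nu$ with probability at least $1-\delta$. It makes at most $k^{12}$ calls to the learner, where $k=\tilde O(L/(\gamma^2\zeta))$, and uses $n(k^{-4},\delta/(2k^{12}))\cdot\operatorname{poly}(k,\log(1/\delta))$ samples.*

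*Proof.* See Appendix A.1.

An accurate comparator removes a fixed fraction of the missing entropy, up to a second-order error. We allow the policy to deviate slightly from an expanding kernel, as Section 4 will require.

**Lemma 3.3.** *Let $\eta\le1/3$. Let $q'$ be obtained from $q$ by step 3 of Algorithm 2, with a kernel $K$ and a comparator that is $\eta^2$-accurate for $(1-\eta)q+\eta qK$. Suppose that some $(\Phi,V)$-expanding kernel $P$ satisfies*
$$\sum_{x,y}q(x)\big(P(x,y)-K(x,y)\big)_+\le\eta. \tag{5}$$
*Then*
$$\mathcal H(q')-\mathcal H(q)\ge\frac{\eta\Phi}{L}\big(\log V-\mathcal H(q)\big)-7\eta^2.$$

*Proof.* See Appendix A.2.

**Theorem 3.4 (Correlation suffices for state coverage).** *Run Skew-Boost with a $\gamma$-correlated learner. With probability at least $1-\delta$,*
$$\mathcal H(q_T)\ge\log V-\varepsilon$$
*for every $V$ such that $K_0,\dots,K_{T-1}$ are $(\Phi,V)$-expanding. In particular, $D_{\rm KL}(q_T\|U)\le\varepsilon$ if the policies are $\Phi$-expanding.*

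*Training uses at most $M\cdot n(\tau,\delta')$ episodes, where $M$, $1/\tau$ and $\delta/\delta'$ are polynomial in $L,1/\gamma,1/\Phi,1/\varepsilon$ and $\log(1/\delta)$. Afterwards, each independent goal costs at most $1+(L/\Phi)\log(2L/\varepsilon)$ episodes in expectation.*

*Proof.* Conditional on the past, $\nu_t$ is a fixed distribution from which we can draw independent samples, at a cost of at most $T$ episodes each. Apply Theorem 3.2 with failure probability $\delta/T$ in every round. Suppose that all rounds succeed, and put $d_t=\log V-\mathcal H(q_t)$. Lemma 3.3 with $P=K_t$ gives $d_{t+1}\le(1-\eta\Phi/L)d_t+7\eta^2$. Hence
$$d_T\le Le^{-\eta\Phi T/L}+7\eta L/\Phi\le\varepsilon.$$
Finally, $D_{\rm KL}(q_T\|U)=\log|\mathcal S|-\mathcal H(q_T)$, and a goal costs $\eta T$ episodes in expectation. ∎

The computational overhead is also polynomial. Apart from training and evaluating scores and policies, the algorithm only sorts, counts and averages.

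The theorem says something about every environment. Call a nonempty set $A$ a *trap* if $K_t(A,\mathcal S\setminus A)<\Phi|A|$ for some $t$. The set $\mathcal S$ is always a trap. Taking $V$ to be the size of the smallest trap shows that the entropy comes within $\varepsilon$ of the logarithm of that size, or exceeds it.

## 4 Training Goal-Conditioned Policies with Skew-Boost

We now turn to the second term of (1). Consider an MDP on $\mathcal S$ that can be reset to $s_0$, and let $P$ be the kernel of one uniformly random action.

A *$\rho$-weak policy learner* receives sampling access to a goal distribution $\mu$ formed by our algorithm, together with the trajectories on which those goals were visited. At polynomial cost and with any prescribed confidence, it returns a policy that ends at its goal with probability at least $\rho$, on average over $\mu$. Nothing is assumed about other goals. A *controller* tries a list of policies in turn, resetting between attempts, until one reaches the goal or the list ends.

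**Corollary 4.1.** *Suppose that $P$ is $\Phi$-expanding. Given a $\gamma$-correlated density learner and a $\rho$-weak policy learner, both of polynomial cost, one can learn with probability at least $1-\delta$ a goal distribution and a controller such that*
$$I(\mathbf S;\mathbf G)\ge\log|\mathcal S|-2\varepsilon.$$
*The controller reaches a uniformly random valid goal with probability at least $1-\varepsilon-\sqrt{\varepsilon/2}$. The total cost is polynomial in $L,1/\gamma,1/\rho,1/\Phi,1/\varepsilon$ and $1/\delta$.*

*Proof.* See Appendix A.3.

No agent can exceed $\log|\mathcal S|$, so this is global optimality for (1) up to $2\varepsilon$. The policy side needs only ordinary boosting by filtering, because the agent can see whether it reached a goal.

## 5 Related Work

Finite-sample guarantees for maximum-entropy exploration (Hazan et al., 2019; Tiapkin et al., 2023) and for learning to reach all goals (Lim & Auer, 2012; Tarbouriech et al., 2022) are polynomial in the number of states or assume linear structure. Bounds based on coverability (Amortila et al., 2024) allow general function approximation, but coverability equals $|\mathcal S|$ when every terminal state can be reached with certainty. De Santi et al. (2026) expand a flow model over a valid set by mirror descent with a verifier. None of these results applies when the only information about density is a weakly correlated score.

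Chen & Li (2026) prove that self-play on a well-connected theorem graph solves exponentially many problems, using a reversible random walk as the curriculum. Jiang (2026) studies how much learning error such curricula tolerate. We also rely on expansion, but must correct an unknown, irreversible drift and reach the uniform distribution. Preferring rare states is an old idea, found in flat-histogram sampling (Wang & Landau, 2001) and novelty search (Lehman & Stanley, 2011). The level-set argument in Appendix A.2 is standard in the study of conductance (Lovász & Simonovits, 1993).

Our flattening step draws on supervised boosting. Kalai (2004) boosts correlation in regression, and Globus-Harris et al. (2023) retrain on the level sets of the current predictor. Both use observed labels. The closest idea is martingale boosting (Long & Servedio, 2005), which routes examples by a running vote count and predicts a binary label from that count. Our comparison of a norm with an inner product is the perceptron argument (Novikoff, 1962). Here the target is real-valued and unobserved, and the running sum need not predict it. The new steps are to extract flat sets from that sum and to recover their order with the same weak learner.

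Boosted density estimation (Grover & Ermon, 2018; Cranko & Nock, 2019) improves an explicit generative model, by fitting reweighted data or by discriminating data from model samples. Our learner is never asked to correct the errors of a current model.

## 6 Examples and Lower Bounds

We address four questions. **(1)** Does direct reweighting by a weak score already work? **(2)** Can the density learner be removed? **(3)** Is expansion needed? **(4)** Can the correlation assumption be met with few samples? The propositions are proved in Appendix A.4.

**Does direct reweighting work?** It can fail even with infinite data.

**Proposition 6.1.** *For arbitrarily large $\mathcal S$, there is a $\frac12$-expanding policy whose outcome distribution is always $p$, and a score $f$ with correlation $\frac12$ with $\log p$, such that every distribution proportional to $p\cdot w(f)$, with $w\ge0$, has entropy at most $\frac34\log|\mathcal S|+2$.*

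Thus a model $q\propto e^f$ satisfies (2) at every iteration, yet no choice of $\alpha$ brings the skewed distribution close to uniform. This policy can lose entropy, so it falls outside the assumptions of Pong et al. It satisfies the expansion assumption of Theorem 3.4.

**Can the density learner be removed?** Without it, even visiting the bulk of the state space can take exponential time.

**Proposition 6.2.** *There are distributions over $\frac18$-expanding kernels, with $|\mathcal S|\to\infty$ and $\log|\mathcal X|=O(\log|\mathcal S|)$, in which more than half of the states are hard to visit: any algorithm whose only information comes from $(|\mathcal S|/2)^{1/5}$ episodes visits one of them with probability $o(1)$.*

There is also a partial converse to Theorem 3.4. Suppose that $K(x,\cdot)=\nu$ for all $x$, with $\nu$ of full support. Suppose that an explorer sees $x_1,\dots,x_m\sim\nu$ and selects $x_I$, whose law is within total variation $\varepsilon$ of $U$. Put $a(x)=\sum_i\Pr(I=i\mid x_i=x)$. The law of $x_I$ is $\nu a$, so
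$$\mathbb E_{x\sim\nu}\Big|a(x)-\frac1{|\mathcal S|\,\nu(x)}\Big|\le2\varepsilon.$$
One can estimate $a(x)$ by planting $x$ among fresh samples. Every such explorer therefore yields an estimator of the inverse density, up to a constant.

**Is expansion needed?** The kernel that stays at its goal with probability $1-\Phi$, and otherwise draws from $U$, is $\Phi$-expanding. An algorithm that commands only observed states sees nothing but $s_0$ in $m$ episodes with probability at least $1-m\Phi$. It needs $\Omega(1/\Phi)$ episodes, however good its scores are.

**Can the assumption be met?** Statistically it can, whenever the environment has a short description.

**Proposition 6.3.** *Suppose that the policy is fixed and its kernel belongs to a known finite class $\mathcal K$. Then there is a learner that is $1$-correlated on every submitted distribution, with $n(\tau,\delta)=\operatorname{poly}(L,1/\tau,\log(|\mathcal K|/\delta))$.*

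This learner enumerates $\mathcal K$. Theorem 3.4 shows that an efficient substitute only has to retain an inverse-polynomial correlation.

## 7 Conclusion

We showed that weak correlation with the log-density can be amplified without labels, and that this suffices to cover an unknown, exponentially large state space at polynomial cost. The result is a reduction. Whether a particular neural model stays correlated after conditioning is an empirical question, and our polynomial exponents are far too large for direct use. Lowering them, and handling environments with small dead ends, remain open.

## References

Amortila, P., Foster, D. J., and Krishnamurthy, A. Scalable online exploration via coverability. *ICML*, 2024.

Chen, T. and Li, Z. A theoretical framework for self-play theorem proving algorithms. arXiv:2606.01861, 2026.

Cranko, Z. and Nock, R. Boosted density estimation remastered. *ICML*, 2019.

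De Santi, R., Protopapas, K., Hsieh, Y.-P., and Krause, A. Verifier-constrained flow expansion for discovery beyond the data. arXiv:2602.15984, 2026.

Devroye, L. and Lugosi, G. *Combinatorial Methods in Density Estimation*. Springer, 2001.

Globus-Harris, I., Harrison, D., Kearns, M., Roth, A., and Sorrell, J. Multicalibration as boosting for regression. *ICML*, 2023.

Grover, A. and Ermon, S. Boosted generative models. *AAAI*, 2018.

Hazan, E., Kakade, S. M., Singh, K., and Van Soest, A. Provably efficient maximum entropy exploration. *ICML*, 2019.

Jiang, Y. Can self-play keep improving itself? One step of memory raises its error tolerance. arXiv:2611.40652, 2026.

Kalai, A. Learning monotonic linear functions. *COLT*, 2004.

Lehman, J. and Stanley, K. O. Abandoning objectives: Evolution through the search for novelty alone. *Evolutionary Computation*, 2011.

Lim, S. H. and Auer, P. Autonomous exploration for navigating in MDPs. *COLT*, 2012.

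Long, P. M. and Servedio, R. A. Martingale boosting. *COLT*, 2005.

Lovász, L. and Simonovits, M. Random walks in a convex body and an improved volume algorithm. *Random Structures & Algorithms*, 1993.

Massart, P. The tight constant in the Dvoretzky–Kiefer–Wolfowitz inequality. *Annals of Probability*, 1990.

Nalisnick, E., Matsukawa, A., Teh, Y. W., Görür, D., and Lakshminarayanan, B. Do deep generative models know what they don't know? *ICLR*, 2019.

Novikoff, A. B. On convergence proofs on perceptrons. *Symposium on the Mathematical Theory of Automata*, 1962.

Pong, V. H., Dalal, M., Lin, S., Nair, A., Bahl, S., and Levine, S. Skew-Fit: State-covering self-supervised reinforcement learning. *ICML*, 2020. arXiv:1903.03698.

Schapire, R. E. The strength of weak learnability. *Machine Learning*, 1990.

Tarbouriech, J., Domingues, O. D., Ménard, P., Pirotta, M., Valko, M., and Lazaric, A. Adaptive multi-goal exploration. *AISTATS*, 2022.

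Tiapkin, D., et al. Fast rates for maximum entropy exploration. *ICML*, 2023.

Wang, F. and Landau, D. P. Efficient, multiple-range random walk algorithm to calculate the density of states. *Physical Review Letters*, 2001.

## A Proofs

Let $\nu$ be a distribution on $\mathcal S$. Write $Y=\log\nu\le0$ and $\ell=\log|\mathcal S|$. Summing over the states of probability below $e^{-u}$ gives
$$\nu(-Y>u)\le e^{\ell-u}. \tag{6}$$
Integrating, $\mathbb E_\nu Y^2\le\ell^2+2\ell+2$, and so $\sigma(\nu)\le L$.

### A.1 Proof of Theorem 3.2

For a set $A$ of positive mass, let $m_A$ and $\sigma_A$ be the mean and standard deviation of $Y$ under $\nu(\cdot\mid A)$. On $A$ we have $\log\nu(\cdot\mid A)=Y-\log\nu(A)$. A successful call on $\nu(\cdot\mid A)$ therefore returns $f$ with
$$\operatorname{Var}_Af\le1,\qquad\operatorname{Cov}_A(f,Y)\ge\gamma\sigma_A-\tau. \tag{7}$$
The choice of $k$ implies $k\ge68$ and $\tau\le\gamma$.

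**Step 1: Sampling.** The Dvoretzky–Kiefer–Wolfowitz inequality (Massart, 1990) says that $N$ samples estimate the masses of all initial segments to within $\xi$, except with probability $2e^{-2N\xi^2}$. This implements step 1 of Algorithm 1. The mass of every interval is then estimated to within $v^2/4$.

Level sets are intervals. There are at most $k^4$ large ones, each of true mass at least $k^{-4}/2$. Every other level set has mass at most $2k^{-4}$.

At most $1/v$ points have empirical mass at least $v$. Each bin or remainder is thus a union of at most $1/v+1$ intervals, so its mass is estimated to within $v/2$. It follows that:

- there are at most $1/v$ bins, each of mass at least $v/2$;
- every bin with more than one point has mass at most $5v/2$;
- every remainder has mass at most $3v/2$.

The number of learner calls is at most $k^2(k^4+k^{10}/2)\le k^{12}$. Every conditioning event has mass at least $v/2$, so rejection sampling has polynomial overhead. Every mean to be estimated is that of a variable of variance at most $2/v$, so a median of means needs $\operatorname{poly}(k,\log(1/\delta))$ samples. Allocate total failure probability $\delta/2$ to the learner and $\delta/2$ to sampling and estimation. This gives the stated costs. From now on, assume that nothing fails.

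**Step 2: The level sets become flat.** Let $s_j=\sum_C\nu(C)\sigma_C$, summed over the large level sets of $Z_j$. Write
$$Z_{j+1}=Z_j+\tilde f_j+r_j,$$
where $\tilde f_j=f_C-\mathbb E_Cf_C$ on each large $C$ and $\tilde f_j=0$ elsewhere. The estimation and rounding errors give $|r_j|\le1/k$.

In $L^2(\nu)$ we have $\|\tilde f_j\|\le1$. Moreover $\tilde f_j$ is orthogonal to $Z_j$, because it has mean zero on every level set. Hence $\|Z_{j+1}\|\le(\|Z_j\|^2+1)^{1/2}+1/k$, and induction gives
$$\|Z_j\|\le\sqrt j+j/k\le2k\qquad(j\le k^2). \tag{8}$$

On the other hand, (7) gives
$$\operatorname{Cov}_\nu(\tilde f_j,Y)=\sum_C\nu(C)\operatorname{Cov}_C(f_C,Y)\ge\gamma s_j-\tau,$$
and $|\operatorname{Cov}_\nu(r_j,Y)|\le L/k$. Summing over $j$ and applying Cauchy–Schwarz,
$$\gamma\sum_js_j-k^2\tau-kL\le\operatorname{Cov}_\nu(Z_{k^2},Y)\le2kL.$$
Therefore
$$\frac1{k^2}\sum_js_j\le\frac{4L}{\gamma k}. \tag{9}$$

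**Step 3: The bins are flat and contain most of the mass.** Fix $j$. For each large $C$, Cauchy–Schwarz and the law of total variance give $\sum_{B\subseteq C}\nu(B)\sigma_B\le\nu(C)\sigma_C$. So
$$\sum_B\nu(B)\sigma_B\le s_j. \tag{10}$$

By (8), $\nu(|Z_j|>k^2)\le4/k^2\le1/k$. The values of $Z_j$ are multiples of $1/k$, so at most $3k^3$ level sets have $|Z_j|\le k^2$. Those that are not large have total mass at most $6/k$. The remainders have total mass at most $k^4\cdot3v/2\le2/k$. The mass outside all bins is therefore at most $9/k$.

**Step 4: A wrong verdict implies a small gap.** Suppose that $B$ wins against $B'$, although $\Delta=m_B-m_{B'}<0$. Let $f$ be the score trained on $B\cup B'$, and put
$$\theta=\nu(B\mid B\cup B'),\qquad\theta'=1-\theta,\qquad\Delta_f=\mathbb E_Bf-\mathbb E_{B'}f.$$
Since $B$ won, $\Delta_f\ge-\tau$. The law of total covariance gives
$$\operatorname{Cov}_{B\cup B'}(f,Y)=\theta\theta'\Delta_f\Delta+\theta\operatorname{Cov}_B(f,Y)+\theta'\operatorname{Cov}_{B'}(f,Y).$$
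We have $\operatorname{Var}_Bf\le1/\theta$, $\operatorname{Var}_{B'}f\le1/\theta'$ and $\sigma_{B\cup B'}\ge\sqrt{\theta\theta'}\,|\Delta|$. With (7), these yield
$$\gamma\sqrt{\theta\theta'}\,|\Delta|-\tau\le\theta\theta'\tau|\Delta|+\sqrt\theta\,\sigma_B+\sqrt{\theta'}\,\sigma_{B'}.$$
Since $\tau\le\gamma$ and $\sqrt{\theta\theta'}\le1/2$, rearranging gives
$$|\Delta|\le\frac2\gamma\left(\frac{\sigma_B}{\sqrt{\theta'}}+\frac{\sigma_{B'}}{\sqrt\theta}+\frac{\tau}{\sqrt{\theta\theta'}}\right).$$

If $\sigma_B>0$, then $B$ has more than one point, so $\nu(B)\le5v/2$ and $\theta'\ge1/6$. The same holds with the bins exchanged. Also $\theta\theta'\ge v/4$, so $\tau/\sqrt{\theta\theta'}\le2k^{-3/2}\le1/k$. Thus
$$|\Delta|\le\frac5\gamma(\sigma_B+\sigma_{B'})+\frac2{\gamma k}. \tag{11}$$

**Step 5: The error function.** Put $\Lambda=L+\log k$ and $b(x)=(-Y(x)-\Lambda)_+$. By (6), $\mathbb E_\nu b\le1/k$. Define
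$$e_j(x)=b(x)+\begin{cases}|Y(x)-m_B|+5\sigma_B/\gamma+1/(\gamma k)&\text{if $x$ lies in bin }B,\\ \Lambda&\text{if $x$ lies in no bin.}\end{cases}$$

We check (4) for $h_j$ and $e_j$. If $x$ or $y$ lies in no bin, then $h_j(x,y)=0$ and
$$D(x,y)_+\le-Y(y)\le\Lambda+b(y)\le e_j(x)+e_j(y).$$
Otherwise let $x\in B$ and $y\in B'$. The map $u\mapsto u_+-h_j(x,y)u$ is 1-Lipschitz. At $u=m_B-m_{B'}$, it vanishes if $B=B'$ or the verdict is correct, and it is bounded by (11) if the verdict is wrong. Moving from this $u$ to $D(x,y)$ adds at most $|Y(x)-m_B|+|Y(y)-m_{B'}|$. So (4) holds in this case too.

Inequality (4) is preserved by averaging, so it holds for $h$ with $e=k^{-2}\sum_je_j$. By (9), (10) and the bound $9/k$ from Step 3,
$$\mathbb E_\nu e\le\frac6\gamma\cdot\frac{4L}{\gamma k}+\frac2{\gamma k}+\frac{9\Lambda}k\le\frac{34(L+\log k)}{\gamma^2k}\le\zeta.\qquad∎$$

### A.2 Proof of Lemma 3.3

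Put $p=qK$, $\nu=(1-\eta)q+\eta p$ and $D=\log\nu(x)-\log\nu(y)$. Unmarked expectations are over $x\sim q$ and $y\sim K(x,\cdot)$. For a distribution $\mu$, define its excess mass by $E_V(\mu)=\sum_x(\mu(x)-1/V)_+$.

**Step 1: Accepted moves increase entropy.** The update satisfies
$$(1-\eta)q\le q'\le q+\eta p\le\frac{\nu}{1-\eta}.$$
Gibbs' inequality $\mathcal H(q)\le-\sum_x q(x)\log q'(x)$ gives
$$\mathcal H(q')-\mathcal H(q)\ge\sum_x\big(q(x)-q'(x)\big)\log q'(x)=\eta\,\mathbb E\big[h(x,y)\big(\log q'(x)-\log q'(y)\big)\big].$$
Terms with $h(x,y)=0$ are read as zero.

On the support of $q$, let $r=\log\big(1+\frac{\eta p}{(1-\eta)q}\big)\ge0$. Then $\log q'(x)\ge\log\nu(x)-r(x)$ and $\mathbb E_qr\le\eta/(1-\eta)$. Also $\log q'(y)\le\log\nu(y)+\eta/(1-\eta)$. Since $\eta\le1/3$, the entropy gain is at least $\eta\,\mathbb E[hD]-3\eta^2$.

Because $q+p\le\nu/\eta$, the error function in (4) satisfies $\mathbb E[e(x)+e(y)]\le\eta$. Hence
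$$\mathcal H(q')-\mathcal H(q)\ge\eta\,\mathbb E[D_+]-4\eta^2. \tag{12}$$

**Step 2: Expansion supplies moves to rarer states.** Let $\varphi(x,y)=(1-\nu(y)/\nu(x))_+\in[0,1]$, with $\varphi=0$ when $\nu(x)=0$. We use in turn $D_+\ge\varphi$, condition (5), and the definition of $\nu$:
$$\mathbb E[D_+]\ge\sum_{x,y}q(x)P(x,y)\varphi(x,y)-\eta\ge\sum_{x,y}P(x,y)\big(\nu(x)-\nu(y)\big)_+-2\eta. \tag{13}$$

Let $R\subseteq\mathcal S$ consist of $V$ states with the largest values of $\nu$, and let $A_u=\{x:\nu(x)>u\}$. For each $u\ge0$, either $A_u\subseteq R$ or $R\subseteq A_u$. In both cases
$$P(A_u,\mathcal S\setminus A_u)\ge\frac\Phi V\,|R\cap A_u|\,|R\setminus A_u|.$$
Integrating over $u\ge0$ and then applying Jensen's inequality in $y$,
$$\sum_{x,y}P(x,y)\big(\nu(x)-\nu(y)\big)_+\ge\frac\Phi V\sum_{x,y\in R}\big(\nu(x)-\nu(y)\big)_+\ge\Phi\sum_{x\in R}\Big(\nu(x)-\frac{\nu(R)}V\Big)_+.$$
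The last expression is at least $\Phi E_V(\nu)$, because $\nu(R)\le1$ and states outside $R$ have mass at most $1/V$. Moreover $E_V(\nu)\ge E_V(q)-\eta$. Combining this with (12) and (13),
$$\mathcal H(q')-\mathcal H(q)\ge\eta\Phi E_V(q)-7\eta^2.$$

**Step 3: Missing entropy implies excess mass.** For $1\le u\le V$,
$$u\log u=(u-1)\log u+\log u\le(u-1)(1+\log V).$$
For $0\le u\le1$, $u\log u\le0$. Taking $u=Vq(x)$ and summing gives
$$\log V-\mathcal H(q)=\sum_xq(x)\log\big(Vq(x)\big)\le L\,E_V(q).\qquad∎$$

### A.3 Proof of Corollary 4.1

Given a goal distribution $q$ and $\kappa>0$, we build a controller whose average failure probability under $q$ is at most $\kappa$. Let $F_i(x)$ be the probability that its first $i$ policies all fail on $x$, with $F_0=1$. Put $u_i=\mathbb E_qF_i$.

Estimate $u_i$ to within $\kappa/4$. If the estimate is at most $\kappa/2$, stop, since then $u_i\le\kappa$. Otherwise $u_i\ge\kappa/4$, so we can efficiently sample from $qF_i/u_i$ by keeping the goals on which the controller fails. Train the next policy on this distribution. Then $u_{i+1}\le(1-\rho)u_i$, so $O(\rho^{-1}\log(4/\kappa))$ policies suffice.

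In round $t$ of Algorithm 2, build such a controller for $q_t$ with $\kappa=\eta$, and let $F$ be its failure probability. Let $K_t$ run the controller and then take one uniformly random action. Then $K_t(x,y)\ge(1-F(x))P(x,y)$, which implies (5). The recursion in the proof of Theorem 3.4 gives $\mathcal H(q_T)\ge\log|\mathcal S|-\varepsilon$.

Finally, build a controller for $q_T$ with $\kappa=(\varepsilon/(4L))^2$. Fano's inequality gives $\mathcal H(\mathbf G\mid\mathbf S)\le2\sqrt\kappa+\kappa L\le\varepsilon$. By Pinsker's inequality, $q_T$ is within total variation $\sqrt{\varepsilon/2}$ of $U$, which proves the claim about uniform goals. A union bound covers the polynomially many learner calls and estimates. ∎

### A.4 Proofs for Section 6

**Proof of Proposition 6.1.** Let $|\mathcal S|\ge12$ be divisible by 4, and let $B$ consist of four states. Let $p$ put half of its mass uniformly on $B$ and half uniformly on the complement. Set $K(x,\cdot)=p$ for every $x$. Since $p\ge U/2$, the kernel is $\frac12$-expanding.

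Let $f=1$ on three states of $B$ and on a quarter of the complement, and let $f=-1$ elsewhere. Under $p$, both $f$ and $2\mathbf 1_B-1$ have mean zero and variance one, and their covariance is $\frac12$. Since $\log p$ is an increasing affine function of $\mathbf 1_B$, its correlation with $f$ is $\frac12$.

Any reweighting by a function of $f$ is a mixture of $p(\cdot\mid f=1)$ and $p(\cdot\mid f=-1)$. These give $B$ mass $\frac34$ and $\frac14$ respectively. The mixture thus gives $B$ mass at least $\frac14$, so its entropy is at most $\log2+\frac14\log4+\frac34\log|\mathcal S|$. ∎

**Proof of Proposition 6.2.** Take layers $S_0,\dots,S_r$ with $|S_i|=2^{4r+i}$ and $s_0\in S_0$. From $S_i$, the kernel moves to a uniform state of $S_{\min(i+1,r)}$ with probability $\frac14$, and to a uniform state of $S_{\max(i-1,0)}$ otherwise. Name the states by a uniformly random injection into $\mathcal X=\{0,1\}^{10r}$. We allow arbitrary commands, and let an invalid command return $s_0$. The layer $S_r$ contains more than half of the states.

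To check expansion, send $1/|\mathcal S|$ units of flow between every ordered pair $(x,y)$. The flow climbs from $x$ to $S_r$, crosses one edge within $S_r$, and descends to $y$, using uniform intermediate states. The total flow from $S_i$ to $S_{i+1}$ is at most $2|S_i|$, as is the total in the opposite direction. The total within $S_r$ is at most $2|S_r|$. By symmetry, each total is spread evenly over its edges, so every edge $(a,b)$ carries at most $8K(a,b)$. At least $|A|\,|\mathcal S\setminus A|/|\mathcal S|$ units leave any set $A$. Hence $K$ is $\frac18$-expanding.

Now consider $m\le(|\mathcal S|/2)^{1/5}\le2^r$ episodes. Compare the interaction with a simulation in which commanding an observed state returns a uniformly random unused name, and any other command returns $s_0$. The simulated observations form a tree rooted at $s_0$. Attach hidden states to its nodes by running $K$ along the edges, with randomness independent of the transcript.

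By revealing the injection only as needed, we can couple the two processes until a hidden state repeats or the algorithm guesses an unobserved valid name. The probability of either event is at most
$$\frac{m^2}{2^{4r}}+\frac{m|\mathcal S|}{2^{10r}-m-1}=o(1).$$

Conditional on the simulated tree, the layer of each node follows a birth–death chain started at $0$ and run for the depth of that node. Its stationary weights are $\pi_i\propto3^{-i}$. By stationarity, its probability of being at $r$ at any given time is at most $\pi_r/\pi_0=3^{-r}$. The probability of visiting $S_r$ is therefore at most $(2/3)^r+o(1)$. ∎

**Proof of Proposition 6.3.** Given the stored comparators and the conditioning event, the submitted distribution $\mu$ is determined by $K$. It thus belongs to a known list of at most $|\mathcal K|$ distributions. Minimum-distance estimation over such a list returns $\hat\mu$ with $\|\hat\mu-\mu\|_1\le\beta$, with probability at least $1-\delta/2$, from $O(\beta^{-2}\log(2|\mathcal K|/\delta))$ samples (Devroye & Lugosi, 2001).

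Put $Y=\log\mu$, $\Lambda=L+\log(1/\beta)$, $Y'=\max(Y,-\Lambda)$ and $F=\max(\log\hat\mu,-\Lambda)$. Splitting according to whether $|\hat\mu/\mu-1|\le\frac12$ shows that
$$|F-Y'|\le\min\big(\Lambda,\ 2\Lambda|\hat\mu/\mu-1|\big).$$
Hence $\mathbb E_\mu(F-Y')^2\le2\Lambda^2\beta$. By (6), $\mathbb E_\mu(Y'-Y)^2\le2\beta$. An inverse-polynomial choice of $\beta$ therefore gives $\|F-Y\|_{L^2(\mu)}\le a$, where $a=\tau/4$.

Use fresh samples to obtain an estimate $\hat s\ge0$ of the standard deviation of the bounded function $F$, accurate to within $a$ with probability at least $1-\delta/2$. Return $f=F/(\hat s+a)$, so that $\operatorname{Var}_\mu f\le1$. Write $\sigma=\sigma(\mu)$. If $\sigma\ge a$, then
$$\operatorname{Cov}_\mu(f,Y)\ge\frac{\sigma^2-a\sigma}{\sigma+3a}\ge\sigma-4a.$$
If $\sigma<a$, then $\operatorname{Cov}_\mu(f,Y)\ge-\sigma\ge\sigma-2a$. In both cases (3) holds with $\gamma=1$. ∎
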